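# The Memory Needed to Estimate a Multidimensional Bayesian Threshold from a Mixture with Varying Concentrations

Claude

*Autonomous unpublished manuscript*

**Keywords:** multidimensional Bayesian threshold; mixture with varying concentrations; minimax lower bound; limited memory

**Mathematics Subject Classification:** 62G05, 62C20, 62H30, 68Q11

## ABSTRACT

Two classes with densities of Hölder smoothness $\beta\ge1$ are separated by $n$ well-spaced transversal thresholds. A learning sample of size $N\ge n$ from a mixture with known varying concentrations is read once. The concentration changes a fixed number $r\ge1$ of times, and only $B\ge n$ bits can be carried past each change. We prove that every estimator of the thresholds has worst-case error at least of order
$$(n/N)^{\beta/(2\beta+1)}+(n/B)^{\beta+\beta^2+\dots+\beta^r}.$$
A multistage empirical-Bayesian estimator attains this order if the runs of constant concentration have comparable lengths and the changes are bounded away from zero. When memory is limited after every observation, the bounds agree up to a factor $\log N$ in $B$.

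## 1. INTRODUCTION

In a mixture with varying concentrations the class of an observation is hidden. Only its probability is known, and this probability depends on the moment of observation. Maiboroda [1] estimated the component distributions in this model by weighted empirical distribution functions, and Sugakova [2] studied kernel estimators of their densities.

Such estimators lead to empirical-Bayesian classification (EBC), in which thresholds are sought among the points where the estimated weighted densities cross. Ivan'ko [3] found the limit law of the excess error of this method. Ivan'ko and Maiboroda [4] described the asymptotics of one estimated threshold. Kubaychuk [5] considered rules with $n$ thresholds and gave conditions for convergence in probability of an EBC-estimator. For labelled samples, lower bounds for threshold estimation and minimax rates for smooth classification are given in [6,7].

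The estimator of [5] keeps the whole sample, and its condition on the concentrations does not depend on their order. We ask how far it can be improved by keeping less. Suppose, for example, that a diagnostic marker is recorded in several successive screening campaigns, each with its own known prevalence of the disease, and that only a summary passes from one campaign to the next. No single campaign identifies the thresholds. How long must the summary be?

The answer depends on the number $r$ of changes of concentration through
$$\kappa_r=\beta+\beta^2+\dots+\beta^r,\qquad \kappa_0=0,$$
where $\beta\ge1$ is the smoothness of the densities. Assume that the crossings are separated and transversal, $r$ is fixed, the campaigns have comparable sizes, and successive prevalences differ by a fixed amount. For summaries of $B$ bits and $N,B\ge n$, the minimax error is then of exact order
$$(n/N)^{\beta/(2\beta+1)}+(n/B)^{\kappa_r},$$
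uniformly in $n$, $N$ and $B$ (Theorem 3.2.1). For $\beta=2$ and fixed $n$, the optimal rate $N^{-2/5}$ thus needs of order $N^{1/5}$, $N^{1/15}$ and $N^{1/35}$ bits for one, two and three changes.

The closest earlier results known to us come from communication complexity. Brânzei and Nisan [8] proved that two parties need at least of order $\log M/\log B$ messages of $B\ge\log M$ bits to find the crossing of two monotone sequences of length $M$. Assadi, Karpov and Zhang [9] used the intersection of two curves to bound the memory needed for planar linear programming. These works concern one crossing and exact data, and their exponents are linear in the number of rounds. Ta and Vu [10] bound the memory needed to find one nearly optimal split of a worst-case labelled stream. Memory limits for estimating a whole function are studied in [11], and the value of interaction for estimating a density at a point in [12].

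With three or more distinct concentrations our problem is no longer a two-party one, since any two distinct mixtures determine all the others. However, each concentration is blind to one direction of perturbation of the pair of densities, and this direction always moves the thresholds. This lets us embed the multiparty pointer-jumping game of Viola and Wigderson [13]. We adapt their proof to $n$ simultaneous games, with constants polynomial in $r$. The nesting of hard instances follows the pattern of [8,9]. The estimator borrows shrinking regions of uncertainty from active learning [14], and difference coding from the entropy theory of smooth functions [15].

## 2. SETTING OF THE PROBLEM

An object belongs to one of two classes, with known prior probabilities $p_1,p_2\in(0,1)$. We choose the scale so that its characteristic $\xi$ lies in $[0,n]$, and write the class densities as $h_1=f_1/n$ and $h_2=f_2/n$. Put $u=p_1f_1-p_2f_2$. With the classes coded by $+1$ and $-1$, the Bayesian rule is $g^*=\operatorname{sign}u$.

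Fix $\beta\ge1$, put $q=\lceil\beta\rceil$, and let
$$\|f\|_\beta=\sum_{i=0}^{q-1}\sup|f^{(i)}|+\sup_{x\ne y}\frac{|f^{(q-1)}(x)-f^{(q-1)}(y)|}{|x-y|^{\beta-q+1}}.$$
The family $\mathcal H_n$ consists of the pairs of densities that satisfy two conditions.

**(H1)** $\|f_1\|_\beta\le Q$ and $\|f_2\|_\beta\le Q$.

**(H2)** The function $u$ has exactly $n$ zeros $t_1^*<\dots<t_n^*$ and changes sign at each. The points $0,t_1^*,\dots,t_n^*,n$ are at least $\gamma$ apart, and
$$|u(x)|\ge\gamma\min\{1,\min_i|x-t_i^*|\}.$$

Throughout, $Q\ge Q_0$ and $0<\gamma\le\gamma_0$ are fixed. Here $Q_0,\gamma_0$ depend only on $\beta,p_1$ and come from Lemma 3.1.2.

The multidimensional Bayesian threshold is $(t_1^*,\dots,t_n^*)$. We do not use the coordinatewise global minimization of [5], because coordinates of equal parity would then minimize the same function.

An $n$-threshold rule has the form $g(x)=\pm(-1)^{\#\{i:\,t_i<x\}}$ with $0\le t_1\le\dots\le t_n\le n$. Its loss is
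$$d(g,g^*)=\frac1n\operatorname{mes}\{x\in[0,n]:g(x)\ne g^*(x)\}.$$
If $d(g,g^*)<\gamma/n$, then $g$ agrees with $g^*$ somewhere in each of the $n+1$ intervals on which $g^*$ is constant. Exactly one $t_i$ lies between consecutive points so chosen. Hence $d(g,g^*)=n^{-1}\sum_i|t_i-t_i^*|$ in this case.

The observations $\xi_1,\dots,\xi_N$ are independent, and $\xi_j$ has density $w_jh_1+(1-w_j)h_2$, where $w_j=w_{j:N}\in[0,1]$ is known. A *change* is an index $j$ with $w_j\ne w_{j+1}$. If there are $r$ changes, they divide the sample into *batches* numbered $0,\dots,r$.

We consider two kinds of estimators.

- A *recursive estimator* keeps a state $M_j\in\{0,1\}^B$, computed from $M_{j-1}$ and $\xi_j$. It returns an $n$-threshold rule $\hat g$ computed from $M_N$.
- A *batch estimator* keeps a $B$-bit state only between batches. It computes each state from the preceding state and the whole current batch. It computes $\hat g$ from the last state and the whole last batch.

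The maps involved are arbitrary measurable maps. They may depend on the time, the concentrations, the parameters of $\mathcal H_n$, and a common random seed independent of the sample. Let $R^{\rm rec}(B)$ and $R^{\rm bat}(B)$ be the infima of $\sup_{\mathcal H_n}\mathsf E\,d(\hat g,g^*)$ over the two kinds. Clearly $R^{\rm bat}(B)\le R^{\rm rec}(B)$.

The multistage EBC-estimator is defined under the following condition. In it, $r$ need not be the number of changes.

**(W)** There are intervals of indices $A_1,A_1',\dots,A_r,A_r'$, called windows, each preceding the next and each of size at least $N_0$. For every $l$, the mean concentrations over $A_l$ and $A_l'$ differ by at least $\eta>0$.

Unless stated otherwise, positive constants $c,C,C_1,\dots$ depend only on $\beta,p_1,Q,\gamma,\eta$.

For a window $A$ with mean concentration $\bar w$, put $f_A=\bar wf_1+(1-\bar w)f_2$. Solving two linear equations gives known weights $a_l,a_l'$ with
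$$u=a_lf_{A_l}+a_l'f_{A_l'},\qquad |a_l|,|a_l'|\le1/\eta .$$

*Scales.* Call $1,\frac12,\frac14,\dots$ dyadic numbers. Take an integer $m\ge2$ and a dyadic $k$ such that
$$k^\beta\ge m^{-\kappa_r},\qquad N_0k^{2\beta+1}\ge n. \tag{1}$$
Start from $y=k$. While $my<1$, replace $y$ by the least dyadic number not smaller than $(my)^{1/\beta}$. Since $y^\beta\ge m^{-\kappa_j}$ implies $my\ge m^{-\kappa_{j-1}}$, at most $r-1$ replacements occur. In reverse order the numbers obtained are $k_1>\dots>k_\rho=k$, with $\rho\le r$. Putting $\delta_l=k_l^\beta$, we have
$$mk_1\ge1,\qquad mk_{l+1}\le\delta_l\le2^\beta mk_{l+1}\quad(l<\rho). \tag{2}$$
We use only the last $\rho$ pairs of windows, renumbered $1,\dots,\rho$.

*Local estimators.* Partition $[0,n]$ into *segments of level $l$*, of length $k_l$. Partition each segment into $q$ equal *cells*. For such a cell $I$ and $A\in\{A_l,A_l'\}$, put
$$\hat f_{A,I}=\frac{n\,\#\{j\in A:\xi_j\in I\}}{|A|\,|I|},\qquad \zeta_{A,I}=\hat f_{A,I}-\frac1{|I|}\int_If_A .$$
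Let $F_{A,I}$ be an integer nearest to $\min\{\hat f_{A,I},Q\}/\delta_l$. On each segment, let $\hat u_l$ be the polynomial of degree less than $q$ whose cell means are $\delta_l(a_lF_{A_l,I}+a_l'F_{A_l',I})$.

This polynomial exists and is unique, because a polynomial with zero means on all cells has $q$ zeros. By scaling and Taylor's formula, on each segment
$$\sup|\hat u_l-u|\le C_1\bigl(\delta_l+\max|\zeta_{A,I}|\bigr), \tag{3}$$
where the maximum is over the cells of the segment and the two windows.

*Stages.* Each unit interval $D=[i-1,i)$ is treated separately. We maintain a step function $G_l:D\to\{-1,0,1\}$, starting from $G_0=0$. At stage $l$, a segment of level $l$ and its cells are *active* if $G_{l-1}=0$ there. Observations are counted only in active cells.

For $l<\rho$, put $G_l=G_{l-1}$ outside the active segments. On a segment of level $l+1$ inside an active one, put

- $G_l=1$ if $\hat u_l>2C_1\delta_l$ throughout the segment;
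- $G_l=-1$ if $\hat u_l<-2C_1\delta_l$ throughout the segment;
- $G_l=0$ otherwise.

At stage $\rho$, put $\tilde g=\operatorname{sign}\hat u_\rho$ on the active segments, with $\operatorname{sign}0=1$, and $\tilde g=G_{\rho-1}$ elsewhere.

To keep the memory bounded, we abandon $D$ and put $\tilde g=1$ on it in either of two cases:

(i) some $G_l$ has more than $C_2$ jumps, or vanishes on more than $C_2m$ segments of level $l+1$;

(ii) at some stage the $q$-th differences of the integers $F_{A_l,I}$, taken over all groups of $q+1$ consecutive active cells, have absolute values summing to more than $C_3m$.

The constants $C_2,C_3$ are chosen in Lemma 3.2.2. Finally, $\hat g^{\rm EBC}$ is an $n$-threshold rule nearest to $\tilde g$ in the distance $d$. Such a rule exists by compactness.

## 3. MAIN RESULTS

### 3.1. The Lower Bound

We begin with the pointer-jumping game of depth $r$ with $n$ roots. Let $V_l=\{1,\dots,n\}\times\{1,\dots,m\}^l$. The input consists of maps
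$$X_l:V_l\to\{1,\dots,m\}\quad(0\le l<r),\qquad X_r:V_r\to\{-1,1\},$$
all of whose values are independent and uniform. The path from root $i$ is given by $v_0=i$ and $v_{l+1}=(v_l,X_l(v_l))$. Its sign is $\sigma_i=X_r(v_r)$.

Players $0,\dots,r$ act in this order. Player $l$ sees all earlier messages and every map except $X_l$. For $l<r$, player $l$ writes a message of fixed length $b_l$. Player $r$ announces real numbers $z_1,\dots,z_n$. The length of the protocol is $b=\sum_l b_l$.

**Lemma 3.1.1.** *Let $r,s\ge1$ be integers and $m=8rs$. Every deterministic protocol of length $b$ with $|z_i|\le1$ satisfies*
$$\frac1n\sum_{i=1}^n\mathsf E\,z_i\sigma_i\le3\sqrt{\frac b{ns}} .$$

**Proof.** As in [13], we freeze the first message and run the remaining players several times. The weights introduced below account for runs that choose the same subtree. Put
$$\theta_j=(1+8s/m)^j,\qquad \omega_j(\lambda)=\min\{\lambda,\theta_j\lambda^2\}\quad(\lambda\ge0).$$

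First, throw $s$ balls independently and uniformly into $m$ boxes, and let $\nu_x$ be the number of balls in box $x$. We claim that
$$\mathsf E\exp\sum_{x=1}^m\omega_{j-1}(\lambda\nu_x)\le\exp\{s\,\omega_j(\lambda)\}. \tag{4}$$
The left side never exceeds $e^{s\lambda}$. So it suffices to bound it by $\exp(s\theta_j\lambda^2)$ for $\lambda\le1$.

Write $\theta=\theta_{j-1}$. The derivative of $\omega_{j-1}$ at $y$ is at most $\min\{2,2\theta y\}$. A ball that lands in a box already holding $\nu$ balls therefore increases the sum in (4) by at most
$$\theta\lambda^2+\min\{2,\,2\theta\lambda^2\nu\}.$$
Given the earlier throws, $\nu$ has mean at most $s/m$. Since $e^y\le1+4y$ on $[0,2]$, the conditional mean of the exponential of the increase is at most
$$e^{\theta\lambda^2}(1+8\theta\lambda^2s/m)\le e^{\theta_j\lambda^2}.$$
Iterating over the $s$ throws proves (4).

Next, keeping $m$ and $s$ fixed, we prove the following by induction on $j$. For any number of roots, any protocol of depth $j$ and length $b$ with $|z_i|\le\lambda_i$ satisfies
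$$\mathsf E\,e^S\le2^{b/s}\exp\sum_i\omega_j(\lambda_i),\qquad S=\sum_iz_i\sigma_i . \tag{5}$$
For $j=0$ the $z_i$ are constants, and (5) follows from $\cosh z\le\exp\min\{|z|,z^2\}$.

Let $j\ge1$ and $Y=(X_1,\dots,X_j)$. Take independent copies $X_0^1,\dots,X_0^s$ of $X_0$, independent of $Y$. Let $S_\pi$ be the value of $S$ when the first message is replaced by a fixed string $\pi$. The actual first message depends on $Y$ alone, so it is the same for all the copies. By Jensen's inequality,
$$(\mathsf E\,e^S)^s\le\mathsf E\exp\sum_{\tau=1}^sS(X_0^\tau,Y)\le\sum_{\pi\in\{0,1\}^{b_0}}\mathsf E\exp\sum_{\tau=1}^sS_\pi(X_0^\tau,Y). \tag{6}$$

Fix $\pi$ and the copies. Players $1,\dots,j$ can perform the $s$ runs in parallel. This is a protocol of depth $j-1$ and length $s(b-b_0)$ on the input $Y$, whose roots are the pairs $(i,x)$. If $z_i^\tau$ are the outputs of run $\tau$, let the last player announce
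$$z_{ix}=\sum_{\tau:\,X_0^\tau(i)=x}z_i^\tau .$$
Then $|z_{ix}|\le\lambda_i\nu_{ix}$, where $\nu_{ix}=\#\{\tau:X_0^\tau(i)=x\}$. Moreover, $\sum_{i,x}z_{ix}\sigma_{ix}=\sum_\tau S_\pi(X_0^\tau,Y)$.

By induction, the expectation over $Y$ in each summand of (6) is at most
$$2^{b-b_0}\exp\sum_{i,x}\omega_{j-1}(\lambda_i\nu_{ix}).$$
Average over the copies, using (4) and independence for different $i$, and sum over $\pi$. This gives $(\mathsf E\,e^S)^s\le2^b\exp\{s\sum_i\omega_j(\lambda_i)\}$, which is (5).

Finally, $\theta_r=(1+1/r)^r\le e$. Apply (5) to the outputs $\lambda z_i$ and use Jensen's inequality again:
$$\lambda\sum_i\mathsf E\,z_i\sigma_i\le\frac{b\ln2}s+en\lambda^2 .$$
Optimizing over $\lambda>0$ proves the lemma, since $2\sqrt{e\ln2}<3$. ∎

The next lemma places the game inside $\mathcal H_n$.

**Lemma 3.1.2.** *There are $Q_0,\gamma_0,\varepsilon_0>0$, depending only on $\beta,p_1$, with the following property. Let $r\ge0$, $m\ge1$, $w^{(0)},\dots,w^{(r)}\in[0,1]$, $0<K_0\le1/2$ and $0<\varepsilon\le\varepsilon_0/(r+1)$. Define*
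$$\Lambda_l=\varepsilon K_l^\beta,\qquad K_{l+1}=\Lambda_l/m .$$
*Then a pair in $\mathcal H_n$ can be assigned to each input $(X_0,\dots,X_r)$ so that:*

(a) *for each $l$, the function $w^{(l)}f_1+(1-w^{(l)})f_2$ does not depend on $X_l$;*

(b) *for each $i$, we have $g^*=-\sigma_i$ on an interval $J_i\subset(i-1,i)$ of length $2\Lambda_r$, which does not depend on $X_r$.*

**Proof.** On $[i-1,i]$ use the coordinate $y=x-i+1$ for odd $i$, and $y=i-x$ for even $i$.

Choose a smooth function $u^0$ on $[0,1]$ which is constant near each endpoint, has the sign of $y-\frac12$, and equals $c_0(y-\frac12)$ on $[\frac14,\frac34]$ for some $c_0>0$. We also require
$$\int_0^1u^0=p_1-p_2,\qquad\int_0^1|u^0|<1 .$$
To obtain it, take a small function with the first three properties that is odd about $\frac12$. Then add a bump of constant sign and integral $p_1-p_2$, supported on the appropriate side of $[\frac14,\frac34]$.

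Choose $c_1>0$ so that $U=\sqrt{(u^0)^2+c_1}$ has integral $1$ over $[0,1]$, and put
$$f_1^0=\frac{U+u^0}{2p_1},\qquad f_2^0=\frac{U-u^0}{2p_2}.$$
These formulas define smooth positive functions on $[0,n]$. They have integral $1$ over each unit interval, and their Hölder norms are bounded uniformly in $n$.

Fix a smooth $\varphi$ with compact support in $(-\frac12,\frac12)$, such that $\varphi=1$ on $[-\frac14,\frac14]$ and $\int\varphi=0$.

To each $v\in V_l$ with root $i$ we attach an interval $I_v$ of length $K_l$ in the $i$-th unit interval. Its centre $y_v$ is $\frac12$ for a root, and $y_{(v,j)}=y_v+jK_{l+1}$ otherwise. These intervals do not depend on the input.

Take $\varepsilon_0\le1/6$. Then $(m+\frac12)K_{l+1}\le\frac32\varepsilon K_l\le K_l/4$. So the intervals of the children of $v$ lie in the middle half of $I_v$, and intervals of the same level have disjoint interiors.

Put $\alpha_v=X_l(v)K_{l+1}$ for $v\in V_l$, $l<r$, and $\alpha_v=X_r(v)\Lambda_r$ for $v\in V_r$. Define
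$$\psi_l=\alpha_v\,\varphi\Bigl(\frac{y-y_v}{K_l}\Bigr)\ \text{ on }I_v\ (v\in V_l),\qquad\psi_l=0\ \text{ elsewhere}.$$
The function $\psi_l$ depends only on $X_l$ and has integral zero. Its bumps have disjoint supports, and $|\alpha_v|\le\varepsilon K_l^\beta$ with $\beta\ge1$. Hence
$$\|\psi_l\|_\beta+\sup|\psi_l'|\le C\varepsilon. \tag{7}$$

Now introduce the vectors
$$\mathbf e(w)=\frac{(1-w,\,-w)}{p_1(1-w)+p_2w},\qquad 0\le w\le1.$$
They are uniformly bounded and satisfy
$$(w,1-w)\cdot\mathbf e(w)=0,\qquad(p_1,-p_2)\cdot\mathbf e(w)=1 .$$
Set
$$(f_1,f_2)=(f_1^0,f_2^0)-c_0\sum_{l=0}^r\psi_l\,\mathbf e(w^{(l)}).$$
The first identity gives (a). The second gives $u=u^0-c_0\sum_l\psi_l$.

By (7), for small $\varepsilon_0$ the functions $f_1,f_2$ are bounded below by a positive constant and have Hölder norms at most a constant $Q_0$. Also $du/dy\ge c_0/2$ on $[\frac14,\frac34]$. Outside $(\frac14,\frac34)$ we have $u=u^0$, which is bounded away from zero there. Thus $u$ has exactly one zero in each unit interval, lying in its middle half, and (H2) holds with a constant $\gamma_0$.

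Finally, let $v_0,\dots,v_r$ be the path from $i$. On the middle half of $I_{v_r}$ we have $\psi_l=\alpha_{v_l}$ for every $l$. Since $y_{v_r}=\frac12+\sum_{l<r}\alpha_{v_l}$, it follows that
$$u=c_0(y-y_{v_r}-\sigma_i\Lambda_r)$$
there. As $\Lambda_r\le K_r/4$, the interval $J_i=\{|y-y_{v_r}|<\Lambda_r\}$ satisfies (b). ∎

**Theorem 3.1.1.** *There is $c=c(\beta,p_1)>0$ with the following properties. For all $n,B\ge1$ and any concentrations with $r\ge1$ changes, whatever the sample size,*
$$R^{\rm rec}(B)\ge R^{\rm bat}(B)\ge\Bigl(\frac{c}{r^3\lceil B/n\rceil}\Bigr)^{\kappa_r}. \tag{8}$$
*If $N\ge n$, then every estimator, even with unlimited memory, satisfies*
$$\sup_{\mathcal H_n}\mathsf E\,d(\hat g,g^*)\ge c\,(n/N)^{\beta/(2\beta+1)}. \tag{9}$$

**Proof.** Draw a pair from Lemma 3.1.2 with a uniform input. For any classifier $\hat g$ put
$$z_i=-\frac1{2\Lambda_r}\int_{J_i}\hat g\in[-1,1].$$
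By (b), the part of $J_i$ on which $\hat g\ne g^*$ has measure $\Lambda_r(1-z_i\sigma_i)$. Therefore
$$d(\hat g,g^*)\ge\Lambda_r\Bigl(1-\frac1n\sum_iz_i\sigma_i\Bigr). \tag{10}$$

To prove (8), let $w^{(l)}$ be the concentration of batch $l$, and choose
$$K_0=\tfrac12,\qquad\varepsilon=\frac{\varepsilon_0}{r+1},\qquad s=36r\lceil B/n\rceil,\qquad m=8rs .$$
Generate the sample by applying quantile functions to independent uniform variables. Condition on these variables and on the seed of a given batch estimator.

By (a), player $l$ can compute batch $l$ without seeing $X_l$. So the players can run the estimator, passing its states as messages. By (b), the last player can then compute all the $z_i$. This is a protocol of length $rB$, and Lemma 3.1.1 gives $n^{-1}\sum_i\mathsf E\,z_i\sigma_i\le\frac12$. By (10), the average risk is at least $\Lambda_r/2$.

The recursion $\Lambda_{l+1}=\varepsilon(\Lambda_l/m)^\beta$ gives
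$$\Lambda_r=\varepsilon\,2^{-\beta^{r+1}}(\varepsilon/m)^{\kappa_r}.$$
Here $\varepsilon\ge(\varepsilon_0/2)^r\ge(\varepsilon_0/2)^{\kappa_r}$ and $\beta^{r+1}\le\beta\kappa_r$. Also $\varepsilon/m\ge\varepsilon_0/(576r^3\lceil B/n\rceil)$. This proves (8).

The bound (9) is of a standard kind (compare [7]). Apply Lemma 3.1.2 with depth $0$, $w^{(0)}=0$ and $K_0=\frac12(n/N)^{1/(2\beta+1)}$. Every observation has density at least $c/n$. Reversing one sign $\sigma_i$ changes this density by at most $C\Lambda_0/n$, on an interval of length $K_0$. The Kullback–Leibler divergence between the two laws of the sample is therefore at most
$$CN\Lambda_0^2K_0/n\le C\varepsilon^2 .$$
For a small constant $\varepsilon$, Pinsker's inequality bounds their total variation distance by $\frac12$. Hence $\mathsf E\,z_i\sigma_i\le\frac12$, and (10) gives (9). ∎

**Remark 3.1.1.** The proof allows $\hat g$ to be any measurable classifier. It also bounds the probability of error $L$. By (H2), $n^{-1}\operatorname{mes}\{|u|\le y\}\le2y/\gamma$ for all $y>0$, so
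$$L(g)-L(g^*)=\frac1n\int_{\{g\ne g^*\}}|u|\ge\frac\gamma4\,d(g,g^*)^2 .$$
Thus the squares of the bounds (8) and (9), multiplied by $\gamma/4$, are lower bounds for the worst-case expected excess error.

### 3.2. Attainment of the Bound by the EBC-Estimator

In the next two lemmas we assume (W) and (1). Their constants do not depend on $r$.

**Lemma 3.2.1.** *The rule $\hat g^{\rm EBC}$ can be computed by a recursive estimator with $Cnm\log N$ bits. Suppose in addition that there are $r$ changes and that, in (W), $A_l$ ends batch $l-1$ and $A_l'$ begins batch $l$. Then it can be computed by a batch estimator with $Cn(m+\log(1/k))$ bits.*

**Proof.** Consider one unit interval. One bit records whether it has been abandoned. If it has not, then by (i) the current function $G_{l-1}$ takes $C(1+\log(1/k))$ bits.

A recursive estimator also keeps at most $2qC_2m$ counters, each at most $N$. Since $1/k\le N$ by (1), the first claim follows.

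A batch estimator must carry $G_{l-1}$ and the integers $F_{A_l,I}$ of the active cells past the change that follows $A_l$. These cells form at most $C_2+1$ runs. The first $q$ integers of a run take $C(1+\log(1/k))$ bits. The others are determined by the $q$-th differences. We write these in unary with signs and separators, which takes $Cm$ bits by (i) and (ii). The last stage ends in the last batch, so nothing further is carried. ∎

**Lemma 3.2.2.** *If $C_2$ and $C_3$ are sufficiently large, then*
$$\sup_{\mathcal H_n}\mathsf E\,d(\hat g^{\rm EBC},g^*)\le C\bigl(k^\beta+k^{-1}e^{-cm}\bigr).$$

**Proof.** For the analysis, $\hat u_l$ and $\zeta_{A,I}$ are defined on all segments, active or not.

We first show that for any $M$ fixed cells of level $l$, any $A\in\{A_l,A_l'\}$ and any $z\ge M$,
$$\mathsf P\Bigl\{\sum_I|\zeta_{A,I}|>z\delta_l\Bigr\}\le2^M\exp\{-cz(k_l/k)^{2\beta+1}\}. \tag{11}$$
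Put $\nu=|A|k_l/(qn)$. For a fixed choice of signs, $\nu\sum_I\pm\zeta_{A,I}$ is a sum of independent centred variables bounded by $2$, with total variance at most $MQ\nu$. By Bernstein's inequality, it exceeds $z\nu\delta_l$ with probability at most $\exp\{-z\nu\delta_l^2/(2Q+2)\}$. By (1), $\nu\delta_l^2\ge(k_l/k)^{2\beta+1}/q$. Summing over the choices of signs gives (11).

Fix a unit interval $D$. We shall use the following consequence of (H2):

$(*)$ For every $y>0$, the set $\{x\in D:|u(x)|\le y\}$ is covered by at most $1+3/\gamma$ intervals of length $2y/\gamma$.

For $y<\gamma$, take neighbourhoods of the thresholds within distance $1$ of $D$. For $y\ge\gamma$, one interval covers $D$.

Let $\Omega_1$ be the event that $|\zeta_{A,I}|\le\delta_l$ for all $l<\rho$, both windows of stage $l$, and all cells of level $l$ in $D$. There are at most $2q/k$ such cells in total, and $k_l\ge mk$ for $l<\rho$ by (2). So (11) with $M=z=1$ gives
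$$\mathsf P(\Omega_1^c)\le Ck^{-1}e^{-cm}.$$

On $\Omega_1$, inequality (3) gives $|\hat u_l-u|\le2C_1\delta_l$ on $D$ for $l<\rho$. Hence every nonzero value of $G_l$ equals $g^*$. Also, every segment of level $l+1$ on which $G_l=0$ meets the set
$$Z_l=\{x\in D:|u(x)|\le4C_1\delta_l\}.$$
By $(*)$ and (2), $Z_l$ meets at most $Cm$ segments of level $l+1$. Since $\delta_l\le k_l$, it meets at most $C$ segments of level $l$.

Outside the latter segments $G_l=g^*$ and $u\ne0$. Inside each of them $G_l$ has at most $4q$ jumps, because each of the sets $\{\pm\hat u_l>2C_1\delta_l\}$ has at most $q$ components there. Finally, $G_0$ vanishes on $1/k_1\le m$ segments. We can thus choose $C_2$ so that case (i) does not occur on $\Omega_1$.

If stage $\rho$ is reached, it has at most $qC_2m$ active cells. They are determined by the earlier windows, which are independent of the observations in $A_\rho$. Apply (11) conditionally, with $z=C_4m$ and $C_4$ large. Outside an event of probability at most $e^{-m}$, the sum of $|\zeta_{A_\rho,I}|$ over these cells is then at most $C_4m\delta_\rho$. Let $\Omega$ be $\Omega_1$ with this exceptional event removed.

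By Taylor's formula, the $q$-th differences of the cell means of $f_{A_l}$ are at most $C\delta_l$ in absolute value. Truncation at $Q$ does not increase the errors. The sum in (ii) is therefore at most
$$Cm+2^q\delta_l^{-1}\sum_{I\text{ active}}|\zeta_{A_l,I}| .$$
On $\Omega$ this is at most $C_3m$ at every stage, if $C_3$ is large. So $D$ is not abandoned on $\Omega$.

It follows that on $\Omega$, for $x\in D$, the inequality $\tilde g(x)\ne g^*(x)$ implies $|\hat u_\rho(x)-u(x)|\ge|u(x)|$. By (3) and (11) with $M=1$, we have $\mathsf E|\hat u_\rho(x)-u(x)|^2\le Ck^{2\beta}$. Chebyshev's inequality and $(*)$ give
$$\mathsf E\operatorname{mes}\{x\in D:\tilde g\ne g^*\}\le\mathsf P(\Omega^c)+\int_D\min\Bigl\{1,\frac{Ck^{2\beta}}{u(x)^2}\Bigr\}dx\le C\bigl(k^{-1}e^{-cm}+k^\beta\bigr).$$
Average over the $n$ unit intervals. Since $g^*$ is an $n$-threshold rule, $d(\hat g^{\rm EBC},g^*)\le2d(\tilde g,g^*)$, and the lemma follows. ∎

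**Theorem 3.2.1.** *Fix $r\ge1$ and $\eta>0$. Suppose that the concentration has $r$ changes, each of size at least $\eta$, and that every batch contains at least $\eta N$ observations. Put*
$$\Psi(B)=(n/N)^{\beta/(2\beta+1)}+(n/B)^{\kappa_r}.$$
*Then for all $n\ge1$, $N\ge n$ and $B\ge n$,*
$$c\,\Psi(B)\le R^{\rm bat}(B)\le C\,\Psi(B),\qquad c\,\Psi(B)\le R^{\rm rec}(B)\le C\,\Psi(B/\log N).$$
*Here $c$ and $C$ may depend on $r$, but not on $n$, $N$ or $B$.*

**Proof.** The lower bounds follow from Theorem 3.1.1.

For the upper bounds, take as windows the $N_0=\lfloor\eta N/2\rfloor$ indices on either side of each change. Put $B'=B$ in the batch case and $B'=B/\log N$ in the recursive case. Since $d\le1$, we may assume that $N/n$ and $B'/n$ exceed a large constant.

Take $m=\lfloor c'B'/n\rfloor\ge2$, and let $k$ be the least dyadic number satisfying (1). Then $k^\beta\le C\Psi(B')$ and $1/k\le m^{\kappa_r}$. In particular $\log(1/k)\le\kappa_rm$, so for a small constant $c'$ the estimator fits into $B$ bits by Lemma 3.2.1. Moreover,
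$$k^{-1}e^{-cm}\le m^{\kappa_r}e^{-cm}\le Cm^{-\kappa_r}\le Ck^\beta .$$
Lemma 3.2.2 completes the proof. ∎

### 3.3. The Memory Needed for the Optimal Rate

In this subsection $n$ is fixed.

**Theorem 3.3.1.** *Let $w_{j:N}=w(j/N)$, where $w:(0,1]\to[0,1]$ is nonconstant, left-continuous and has finitely many discontinuities. Let $\mu$ be the infimum of those $a>0$ for which*
$$R^{\rm rec}(\lceil N^a\rceil)=O(N^{-\beta/(2\beta+1)}).$$
*If $w$ is a step function with $r$ jumps, then*
$$\mu=\frac1{(2\beta+1)(1+\beta+\dots+\beta^{r-1})}.$$
*Otherwise $\mu=0$.*

**Proof.** For a step function, Theorem 3.2.1 applies for all large $N$ and gives $\mu=\beta/((2\beta+1)\kappa_r)$.

Otherwise $w$ takes infinitely many values on some open interval of continuity. Given $r$, choose $2r$ points of this interval with distinct values of $w$. Small neighbourhoods of them give (W) for large $N$, with a fixed $\eta>0$ and $N_0$ proportional to $N$. The proof of the recursive upper bound in Theorem 3.2.1 uses only this. Hence $\mu\le\beta/((2\beta+1)\kappa_r)$ for every $r$. ∎

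**Remark 3.3.1.** Let $B=\lceil N^a\rceil$ with $0<a<1/(2\beta+1)$. A fully labelled sample sorted by class has one change, so its minimax risk is at least $cN^{-a\beta}$. An unlabelled sample with $w_j=j/N$ allows the smaller risk $O(N^{-\beta/(2\beta+1)})$ with the same memory.

Because (8) is uniform in $r$, we can also find how many changes make polylogarithmic memory sufficient.

**Theorem 3.3.2.** *Let $\beta>1$ and $B=\lceil\log^3N\rceil$, and let the concentration have $r=r_N\ge1$ changes.*

(a) *If $r\le(1-\varepsilon)\log_\beta\log N$ for a fixed $\varepsilon>0$, then $R^{\rm rec}(B)\ge N^{-o(1)}$.*

(b) *Suppose that $r=\lceil\log_\beta\log N\rceil$, every change has size at least a fixed $\eta>0$, and every batch has at least $\eta N/r$ observations. Then*
$$R^{\rm rec}(B)=O\Bigl(\bigl(N^{-1}\log\log N\bigr)^{\beta/(2\beta+1)}\Bigr).$$

**Proof.** In case (a), $\kappa_r\le C\beta^r\le C(\log N)^{1-\varepsilon}$. So the right side of (8) is at least $\exp\{-C(\log N)^{1-\varepsilon}\log\log N\}$.

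In case (b), condition (W) holds with $N_0=\lfloor\eta N/(2r)\rfloor$. Take $m=\lceil\log^{3/2}N\rceil$. Since $\kappa_r\ge\log N$, we have $m^{-\kappa_r}\le1/N$ for large $N$. The least dyadic $k$ satisfying (1) is therefore of order $(r/N)^{1/(2\beta+1)}$. By Lemma 3.2.1 the estimator uses $O(\log^{5/2}N)$ bits. In Lemma 3.2.2 the term $k^{-1}e^{-cm}$ is $o(1/N)$, which gives the stated bound. ∎

## 4. CONCLUSION

For densities of known smoothness $\beta\ge1$ with separated transversal crossings, we obtained a lower bound for estimating the Bayesian threshold with limited memory. It holds for any known concentrations with at least one change. For a fixed number of comparable batches whose successive concentrations are separated, a multistage EBC-estimator attains it up to constants, uniformly in the dimension of the threshold. For estimators whose memory is limited after every observation, the two bounds differ by a factor $\log N$ in the number of bits. We have not determined whether this factor is necessary.
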